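# A Lower Bound on the Size of the Concave Formulation of Minimum Maximal u-Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shi and Yamamoto solve the minimum maximal u-flow problem on an acyclic network with $n$ nodes and $m$ edges by minimizing a concave function over a polytope. Both the function and the polytope are given by linear programs with $O(m)$ inequalities. We study networks that become acyclic when $k$ edges are deleted. For fixed $k$, linear programs with $O(mn^k)$ inequalities suffice. For every fixed $k\ge 57$ and $\varepsilon>0$, both the polytope and the function need $\Omega(n^k)$ inequalities in the worst case, even with auxiliary variables, unit capacities and $m\le n^{1+\varepsilon}$. No complexity assumption is used. As an application, we obtain the same bounds for the polytope of $k+1$ disjoint paths in an acyclic graph.

**Key words:** maximal flows, uncontrollable flows, feedback edge set, extension complexity, disjoint paths

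## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. A network $N$ consists of $G$, a source $s$, a sink $t$ and capacities $c\in R^E_+$. A directed path $P$ is *elementary* if it repeats no node, and $\chi^P$ denotes the incidence vector of its edges. Following Iri [7], a *u-flow* (uncontrollable flow) is a vector

$$\xi=\sum_P\lambda_P\chi^P,\qquad \lambda_P\ge0,$$

where $P$ ranges over the elementary $s$-$t$ paths. Its value $\|\xi\|=\sum_P\lambda_P$ is the amount leaving $s$. Let $U$ be the polytope of u-flows with $\xi\le c$, and let $U_{\max}$ be the set of its componentwise maximal elements. The minimum maximal u-flow problem is

$$P_u:\qquad \gamma^*=\min\{\|\xi\|\mid \xi\in U_{\max}\}.$$

If $G$ is acyclic and has an $s$-$t$ path, every flow is a u-flow, and $P_u$ is the $\mathcal{NP}$-hard minimum maximal flow problem. For this case Shi and Yamamoto [13] introduce

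$$L=\{l\mid 0\le l\le\xi\text{ for some }\xi\in U\},\qquad \gamma(l)=\max\{\|\xi\|\mid \xi\in U,\ \xi\ge l\},$$

and minimize the concave function $\gamma$ over $U$ or over $L$. Their algorithms rest on linear programs with $O(m)$ inequalities for $U$, $L$ and $\gamma$. They close by observing that their method solves Iri's problem on acyclic graphs.

We ask how far acyclicity can be relaxed. A network has $k$ *backward edges* if deleting some $k$ edges makes it acyclic. Already for $k=1$, ordinary flows cannot replace u-flows. Take the path $s\to a\to b\to t$ and the edge $(b,a)$, all of unit capacity. The circulation on $a,b$ is a maximal flow of value 0, whereas $\gamma^*=1$.

The *extension complexity* $\mathrm{xc}(D)$ of a polyhedron $D$ is the least number of inequalities in a linear system whose solution set has $D$ as an affine image. Equations are not counted. Hence $\mathrm{xc}$ does not increase under affine maps or under intersection with a hyperplane. A linear program in variables $(l,y)$ *computes* $\gamma$ if its maximum over $y$ equals $\gamma(l)$ for each $l\in L$. Nothing is required for $l\notin L$. For fixed $k$ we prove the following.

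- $O(mn^k)$ inequalities suffice for $U$, $L$ and $\gamma$ (Theorem 2.2).
- For $k\ge57$, there are networks in which every polyhedron between $U_{\max}$ and $L$ has extension complexity $\Omega(n^k)$ (Theorem 2.10).
- For $k\ge57$, there are networks in which every linear program computing $\gamma$ has $\Omega(n^k)$ inequalities (Theorem 2.11).

The networks in the lower bounds have unit capacities and at most $n^{1+\varepsilon}$ edges, so the two bounds differ on them by a factor $O(n^{1+\varepsilon})$.

For unrestricted graphs, Matsui [11] showed that recognizing a u-flow is $\mathcal{NP}$-complete, and the related traveling salesman polytope has superpolynomial extension complexity [3]. We know of no earlier lower bound on the size of linear programs in terms of $k$. The closest results are the W[1]-hardness of disjoint paths in acyclic graphs [14], and of Hamiltonian path parameterized by the number of feedback nodes or edges [8]. Those reductions spend order $p^2$ paths or feedback nodes on a clique of size $p$, which corresponds to an exponent of order $\sqrt k$. The reduction in [1], for $k$ disjoint shortest paths, corresponds to the exponent $k/2$. An unconditional bound $n^{\Omega(\sqrt k)}$ is known for the polytope of independent sets of size $k$ [5].

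## 2 Linear Programs for the Problem

The argument of [13, Section 2] shows that the concave formulation itself does not need acyclicity.

**Lemma 2.1** *In every network, $\gamma$ is concave on $L$, and $\gamma^*=\min\{\gamma(l)\mid l\in D\}$ whenever $U_{\max}\subseteq D\subseteq L$.*

*Proof:* Concavity follows from the convexity of $U$. The function $\gamma$ is nonincreasing, every $l\in L$ lies below some $\xi\in U_{\max}$, and $\gamma(\xi)=\|\xi\|$ for such $\xi$. □

The upper bound combines the dynamic program of Fortune, Hopcroft and Wyllie [4] with the usual conversion of dynamic programs into linear programs [10].

**Theorem 2.2** *In a network with $k$ backward edges, $U$ and $L$ have extension complexity $O((k+1)!\,mn^k)$, and a linear program of this size computes $\gamma$.*

*Proof:* Let $B$ be the set of backward edges, and order the nodes topologically in $G-B$. Fix a sequence $S=(e_1,\dots,e_j)$ of distinct edges of $B$, where $0\le j\le k$. Write $e_i=(b_{i-1},a_i)$, $a_0=s$ and $b_j=t$. The elementary $s$-$t$ paths with sequence of backward edges $S$ correspond to the systems of node-disjoint $a_i$-$b_i$ paths in $G-B$, $i=0,\dots,j$. Paths consisting of one node are allowed. We discard $S$ if two of the $a_i$, or two of the $b_i$, coincide.

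A *state* is a tuple $(v_0,\dots,v_j)$ of distinct nodes. In a state other than $(b_0,\dots,b_j)$, take the earliest $v_i$ with $v_i\ne b_i$. For each edge $(v_i,v)$ of $G-B$ with $v$ outside the tuple, make a transition that replaces $v_i$ by $v$, and label it by that edge. The state graph is acyclic and has at most $(j+1)mn^j$ transitions.

Each system of disjoint paths gives a walk from $(a_0,\dots,a_j)$ to $(b_0,\dots,b_j)$. Conversely, when such a walk vacates a node, all unfinished paths stand at later nodes, so that node is never entered again. Hence the labels of the walk form a system of disjoint paths.

Take a nonnegative flow of variable value $\lambda_S\ge0$ between these two states. Map it to $R^E$ by adding the flow on each transition to its label and adding $\lambda_S$ to each edge of $S$. By flow decomposition, the sums of these images over all $S$ are exactly the u-flows $\xi$. There are at most $3\,k!$ sequences $S$. It remains to add $0\le l\le\xi\le c$ and the objective $\|\xi\|$. □

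The idea of the lower bound is as follows. A path through all $k$ backward edges has $k+1$ pieces that run side by side through the acyclic part. The positions of $k$ pieces store $k$ words. The order in which the pieces are joined serves as a counter of failed equality tests between these words. Thus the same $k$ edges provide both the storage and about $k^2$ tests.

### 2.1 Clique Polytope

Write $[q]=\{1,\dots,q\}$ and let $p\ge2$. For $x\in[q]^p$, let $\phi(x)$ be the 0-1 vector with coordinates

$$\phi_{i,j,a,b}(x)=1\iff x_i=a\text{ and }x_j=b\qquad(i<j,\ \ a,b\in[q]).$$

Let $C(p,q)$ be the convex hull of these vectors. We bound its extension complexity by the covering argument of [15] and the squared inequalities of [3]. The induction is modeled on that of Kaibel and Weltge [9]. The pairing of single elements with large sets comes from lopsided set disjointness [12].

For $x\in[q]^p$ and a tuple $Y=(Y_1,\dots,Y_p)$ of subsets of $[q]$, put

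$$\mu(x,Y)=|\{i\mid x_i\notin Y_i\}|.$$

A product set $\mathcal A\times\mathcal B$ of pairs $(x,Y)$ is *clean* if it contains no pair with $\mu=1$.

**Lemma 2.3** *A clean set contains at most $2^{qp}$ pairs with $\mu=0$.*

*Proof:* We use induction on $p$, starting from the trivial case $p=0$. A prime denotes the first $p-1$ coordinates. For $Z\subseteq[q]$ let

$$\begin{aligned}\mathcal A_Z&=\{x'\mid (x',a)\in\mathcal A\text{ for some }a\in Z\},\\ \mathcal B_Z&=\{Y'\mid (Y',T)\in\mathcal B\text{ for some }T\supseteq Z\}.\end{aligned}$$

Since $a\in Z\subseteq T$ contributes nothing to $\mu$, the set $\mathcal A_Z\times\mathcal B_Z$ is clean.

Let $((x',a),(Y',T))\in\mathcal A\times\mathcal B$ have $\mu=0$, and put $A(x')=\{b\mid(x',b)\in\mathcal A\}$. Cleanness forces $A(x')\subseteq T$. Define

$$Z=(T\setminus A(x'))\cup\{a\}.$$

Then $a\in Z\subseteq T$, so $(x',Y')$ is a pair of $\mathcal A_Z\times\mathcal B_Z$ with $\mu=0$. The triple $(Z,x',Y')$ determines the original pair, because $\{a\}=Z\cap A(x')$ and $T=Z\cup A(x')$. By induction there are at most $2^q\cdot2^{q(p-1)}$ such triples. □

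**Lemma 2.4** $\mathrm{xc}(C(p,q))\ge(q/2)^p-1$.

*Proof:* Let $C(p,q)$ be an affine image of a polyhedron with $\nu$ inequalities. Choose a preimage of each $\phi(x)$, denote its slacks by $f_1(x),\dots,f_\nu(x)\ge0$, and put $f_0(x)=1$.

For fixed $Y$, the quantity $(\mu(x,Y)-1)^2$ is a sum of terms that depend on at most two coordinates of $x$. It is therefore an affine function of $\phi(x)$, and this function is nonnegative on $C(p,q)$. Farkas' lemma gives $\lambda_j(Y)\ge0$ with

$$(\mu(x,Y)-1)^2=\sum_{j=0}^{\nu}\lambda_j(Y)f_j(x).$$

Thus the $\nu+1$ sets $\{x\mid f_j(x)>0\}\times\{Y\mid\lambda_j(Y)>0\}$ are clean and cover all pairs with $\mu=0$. There are $q^p2^{(q-1)p}$ such pairs, so Lemma 2.3 gives $\nu+1\ge(q/2)^p$. □

### 2.2 Network of a Program

Let $X=[q]^d$ be the set of *words*, and write $x(a)$ for the $a$-th digit of $x\in X$. There are $k+1$ *lanes*. Each of the lanes $1,\dots,k$ holds a word, and lane 0 holds none. Permutations of $\{0,\dots,k\}$ are multiplied from left to right. Let $\tau_i$ be the transposition $(0\ i)$, and let $\rho$ be the cycle $i\mapsto i+1 \pmod{k+1}$.

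A *program* is a sequence of instructions of two kinds, where $1\le i\le k$.

- $\mathrm{swap}(i,x)$ emits $\tau_i$ if lane $i$ holds the word $x$. No word is altered.
- $\mathrm{change}(i,a)$ replaces the $a$-th digit of the word in lane $i$ by an arbitrary digit.

A *run* is a choice of the initial words and of the new digit at each change. It *yields* the product $\pi$ of the emitted transpositions. It is *accepted* if $\pi\rho$ is a cycle of length $k+1$. The idea of computing with products of permutations is taken from Barrington [2].

We build a unit-capacity network from a program. During the construction, lane 0 has a current *end* $r$, and each lane $i\ge1$ has a current end $v(i,x)$ for every $x\in X$. Some edges are *marked*.

(i) Create $s,s_0,\dots,s_k$ and the edge $(s,s_0)$, and put $r=s_0$. Create each $v(i,x)$ with an edge from $s_i$.

(ii) For $\mathrm{swap}(i,x)$, write $v=v(i,x)$. Create nodes $u,r',v'$, edges $(r,u),(v,u),(r,v')$, and a marked edge $(u,r')$. The nodes $r'$ and $v'$ replace $r$ and $v$ as ends.

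(iii) For $\mathrm{change}(i,a)$, replace all ends of lane $i$ by new nodes $v'(i,y)$, $y\in X$. Add the edge $(v(i,x),v'(i,y))$ whenever $x$ and $y$ agree outside digit $a$.

(iv) After the last instruction, create $t_0,\dots,t_k$, the edge $(r,t_0)$ and all edges $(v(i,x),t_i)$. Add the marked edges $(t_{i-1},s_i)$ for $i=1,\dots,k$, and put $t=t_k$.

The gadget in (ii) is of a kind familiar from Hamiltonicity reductions (compare [8, Lemma 10]). Number the nodes in order of creation. Only the $k$ edges $(t_{i-1},s_i)$ lead to a smaller number, so the network has $k$ backward edges.

The *edge set of a run* consists of

- $(s,s_0)$, the edge into $t_0$, and all marked edges;
- for $i\ge1$, the edge from $s_i$ for the initial word and the edge into $t_i$ for the final word;
- at each change, the edge from the old word to the new word;
- at each swap, $(v,u)$ and $(r,v')$ if a transposition is emitted, and $(r,u)$ otherwise.

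**Lemma 2.5** *The elementary $s$-$t$ paths containing all marked edges are exactly the edge sets of accepted runs.*

*Proof:* Apart from $(s,s_0)$ and the backward edges, the edge set of a run consists of $k+1$ node-disjoint paths. The paths in lanes 0 and $i$ exchange lanes whenever $\tau_i$ is emitted. So the path from $s_i$ ends at $t_{\pi(i)}$, from which a backward edge leads to $s_{\pi(i)+1}$ unless $\pi(i)=k$. The whole edge set is therefore a single $s$-$t$ path if and only if the run is accepted.

Now let $P$ be an elementary $s$-$t$ path containing all marked edges. We show by induction along the program that $P$ agrees with a run, visits the end $r$, and visits exactly one end $v(i,x_i)$ in each lane $i\ge1$. This holds after (i), because $P$ visits every $s_i$ and leaves it by exactly one edge. It is preserved by a change for the same reason.

At $\mathrm{swap}(i,x)$, the path uses the marked edge $(u,r')$, so it uses exactly one of $(r,u)$ and $(v,u)$.

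- If $x_i=x$, then $P$ uses $(v,u)$, the only edge leaving $v$. It must then leave $r$ by $(r,v')$.
- If $x_i\ne x$, then $P$ does not visit $v$ and so uses $(r,u)$. It does not visit $v'$, whose only entering edge is $(r,v')$.

The edges in (iv) are then forced. Thus $P$ is the edge set of a run, which is accepted by the first paragraph. □

Let $F$ be the convex hull of the incidence vectors of the accepted runs.

**Lemma 2.6** *There is a hyperplane $H$ such that $D\cap H=F$ whenever $U_{\max}\subseteq D\subseteq L$.*

*Proof:* Give each backward edge weight 1, and give each other edge the number of its head minus the number of its tail. The weights telescope along the $k+1$ paths of a run, so all runs have the same weight. Choose $M$ greater than the sum of all these weights, and add $M$ to each marked edge. Call the resulting vector $w$. It is strictly positive, and all runs still have a common weight $\beta>0$. A path that misses a marked edge has weight less than $\beta$. Put $H=\{\xi\mid w\xi=\beta\}$.

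Every $s$-$t$ path uses $(s,s_0)$, so $U$ consists of the u-flows with $\sum_P\lambda_P\le1$. By Lemma 2.5, $w\xi\le\beta$ on $U$, with equality exactly on $F$. Since $w>0$, we have $F\subseteq U_{\max}$. If $l\le\xi\in U$ and $wl=\beta$, then $l=\xi\in F$. Hence $F\subseteq D\cap H\subseteq L\cap H\subseteq F$. □

### 2.3 Counting Failed Tests

**Lemma 2.7** *Let $g$ be an even permutation, and let distinct lanes $i,j\ge1$ hold words $x_i,x_j$. There is a fixed sequence of $O(kq^d)$ swaps that yields the identity if $x_i=x_j$ and yields $g$ otherwise.*

*Proof:* Listing $\mathrm{swap}(h,x)$ for all $x\in X$ yields $\tau_h$, whatever the words are. Every transposition is a product of at most three of the $\tau_h$, so it can be produced unconditionally by $O(q^d)$ swaps.

Order $X$ linearly and let $\sigma=\tau_i\tau_j$, a 3-cycle. Let $B_{ij}$ be the sequence that executes $\mathrm{swap}(i,x)$ and then $\mathrm{swap}(j,x)$ for each $x$ in increasing order. The yields are as follows.

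| | $x_i<x_j$ | $x_i=x_j$ | $x_i>x_j$ |
|---|---|---|---|
| $B_{ij}$ | $\sigma$ | $\sigma$ | $\sigma^{-1}$ |
| $B_{ji}$ | $\sigma$ | $\sigma^{-1}$ | $\sigma^{-1}$ |
| $B_{ij}B_{ji}B_{ji}$ | identity | $\sigma^{-1}$ | identity |

Appending an unconditional $\sigma$ to the last row proves the lemma for $g=\sigma$. Any other 3-cycle is obtained by conjugating with at most three unconditional transpositions. Finally, $g$ is a product of at most $k$ 3-cycles, and we concatenate their sequences. □

A run that fails $j$ such tests yields $g^j$. We choose $g$ so that failures cannot cancel each other. The proof uses the classical zigzag ordering of a cyclic group of even order (see [6]).

**Lemma 2.8** *For $k\ge57$ there is an even permutation $g$ such that $g^j\rho$ has a fixed point for every $j=1,\dots,k(k-1)$.*

*Proof:* Take a block of $2h$ consecutive points of $\{0,\dots,k\}$. Label them in increasing order by the residues

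$$0,\ 1,\ -1,\ 2,\ -2,\ \dots,\ h-1,\ -(h-1),\ h\pmod{2h}.$$

The successive differences $1,-2,3,-4,\dots,2h-1$ run through all nonzero residues. Let $g$ act on the block by subtracting 1 from the label. If $2h$ does not divide $j$, then $g^j$ sends some point $i$ of the block to $i-1$, and so $g^j\rho$ fixes $i$.

We use four disjoint blocks and let $g$ fix the remaining points. Then $g$ is a product of four cycles of even length, so it is even. It suffices to find four even lengths with sum at most $k+1$ and least common multiple greater than $k(k-1)$. For $k\le132$ take the following.

| $k$ | lengths | sum | lcm | largest $k(k-1)$ |
|---|---|---|---|---|
| 57–71 | 10, 14, 16, 18 | 58 | 5040 | 4970 |
| 72–105 | 14, 16, 18, 22 | 70 | 11088 | 10920 |
| 106–132 | 16, 18, 22, 26 | 82 | 20592 | 17292 |

For $k\ge133$, let $a$ be the largest even integer with $6a+2\le k+1$. Then $a\ge22$ and $k\le6a+12$. Take the lengths $2,\ 2a-2,\ 2a,\ 2a+2$. As $a-1,a,a+1$ are pairwise coprime, the least common multiple is $2a(a^2-1)$. This exceeds $(6a+12)(6a+11)$ for $a\ge22$. □

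### 2.4 Lower Bounds for the Domain and the Objective

Let $k\ge57$ and take $g$ from Lemma 2.8. We use four abbreviations.

- $\mathrm{Test}(i)$ is the sequence of Lemma 2.7 for $g$ and the lanes $i$ and $k$.
- $\mathrm{Up}(i)$ is $\mathrm{change}(i,1),\dots,\mathrm{change}(i,d)$.
- $\mathrm{Down}(i)$ is $\mathrm{change}(i,d),\dots,\mathrm{change}(i,1)$.
- $\mathrm{Visit}(i)$ is $\mathrm{Up}(k)$ followed by $\mathrm{Test}(i)$.

In the program below, lane $k$ moves between the words held by the other lanes, so that every pair of digits appears on some edge. Step 2 introduces one more word without using another lane.

**Program I**

**Step 0:** $\mathrm{Test}(k-1)$.

**Step 1:** Take an Euler tour $i_0,i_1,\dots,i_e$ of the complete loopless directed graph on $\{1,\dots,k-1\}$, with $i_0=i_e=k-1$ and $e=(k-1)(k-2)$. Execute $\mathrm{Visit}(i_1),\dots,\mathrm{Visit}(i_e)$.

**Step 2:** $\mathrm{Down}(k-1)$; $\mathrm{Visit}(k-1)$.

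**Step 3:** For $i=1,\dots,k-2$, execute $\mathrm{Visit}(i)$; $\mathrm{Visit}(k-1)$.

**Lemma 2.9** *For Program I, the polytope $C(kd,q)$ is a linear image of $F$.*

*Proof:* The number of tests is

$$1+(k-1)(k-2)+1+2(k-2)=k(k-1).$$

A run with $j$ failed tests yields $g^j$. By Lemma 2.8, it is accepted if and only if $j=0$.

Let $z_1,\dots,z_{k-1}$ be the initial words of lanes $1,\dots,k-1$, and let $z_k$ be the word produced by $\mathrm{Down}(k-1)$. Each Up or Down can turn any word into any word in exactly one way. Hence the accepted runs correspond bijectively to the tuples $z=(z_1,\dots,z_k)\in[q]^{kd}$.

Suppose that an Up turns $x$ into $y$. The edge it uses at digit $a$ joins the words

$$(y(1),\dots,y(a-1),x(a),\dots,x(d))\quad\text{and}\quad(y(1),\dots,y(a),x(a+1),\dots,x(d)).$$

This edge shows $x(a)$ together with every $y(b)$, $b\le a$. For $a=1$ it shows all of $x$. Likewise, the edge that a Down uses at digit $a$ shows $x(a)$ together with every $y(b)$, $b\ge a$.

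Consider an accepted run and $i\ne j$. If $\{i,j\}\ne\{k-1,k\}$, then Step 1 or Step 3 contains an Up from $z_i$ to $z_j$ and an Up from $z_j$ to $z_i$. Step 2 contains both an Up and a Down from $z_{k-1}$ to $z_k$. Every $z_i$ is also the starting word of some Up.

So for any two of the $kd$ digit positions of $z$, there is a change instruction whose edge shows both digits, at places that do not depend on the run. Each coordinate of $\phi(z)$ is therefore the sum of the incidence vector of the run over a fixed set of edges. These sums define the required linear map. □

**Theorem 2.10** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For every $k\ge57$ there are arbitrarily large unit-capacity networks with $k$ backward edges and $m\le n^{1+\varepsilon}$ in which*

$$\mathrm{xc}(D)\ge(\delta n/k^3)^k$$

*for every polyhedron $D$ with $U_{\max}\subseteq D\subseteq L$. In particular, this holds for $D=U$ and $D=L$.*

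*Proof:* Fix an integer $d>1/\varepsilon$, let $q\ge4$, and take the network of Program I. The program has $O(k^3q^d)$ swaps and $k(k-1)d$ changes. Thus

$$kq^d\le n\le \kappa\,k^3dq^d$$

for an absolute constant $\kappa$. The nodes $t_1,\dots,t_k$ have $kq^d$ entering edges in total, and every other node has at most $q$. Hence $m\le(q+1)n\le2n^{1+1/d}$, and so $m+4\le n^{1+\varepsilon}$ for large $q$. By Lemmas 2.6, 2.9 and 2.4,

$$\mathrm{xc}(D)\ge\mathrm{xc}(F)\ge\mathrm{xc}(C(kd,q))\ge(q/2)^{kd}-1\ge(q/4)^{kd}.$$

The claim follows with $\delta=1/(\kappa d4^d)$. □

In these networks $\gamma$ is constant on $L$. Four more edges transfer the difficulty from the domain to the objective.

**Theorem 2.11** *For every $\varepsilon>0$ there is $\delta'>0$ with the following property. For every $k\ge57$ there are arbitrarily large unit-capacity networks with $k$ backward edges and $m\le n^{1+\varepsilon}$ in which every linear program computing $\gamma$ has at least $(\delta' n/k^3)^k$ inequalities.*

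*Proof:* Let $N$ be a network from the preceding proof, and let $L,n,m$ refer to $N$. Form $\hat N$ by adding a new source $\hat s$, a new sink $\hat t$ and the unit-capacity edges

$$(\hat s,s),\quad(s,\hat t),\quad(\hat s,t),\quad(t,\hat t).$$

No cycle is created. The elementary $\hat s$-$\hat t$ paths are the two paths of length two and the extensions of the elementary $s$-$t$ paths of $N$.

Let $W$ be the cone of nonnegative vectors supported on edges that lie on elementary $s$-$t$ paths of $N$. For $l\in W$, let $\theta(l)$ be the least value of a u-flow $\xi\ge l$ of $N$, ignoring capacities. The function $\theta$ is finite and positively homogeneous, and $L=\{l\in W\mid\theta(l)\le1\}$.

A feasible u-flow of $\hat N$ that sends an amount $\alpha\le1$ through $N$ has value at most $2-\alpha$. This value is attained by filling the two short paths. Hence the function $\hat\gamma$ of $\hat N$ satisfies

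$$\hat\gamma(l)=2-\theta(l)\qquad(l\in L),$$

where $l$ is extended by zero to the new edges.

Suppose that a linear program with $\nu$ inequalities computes $\hat\gamma$. Let $D$ be the set of $l\in W$ for which it has a feasible solution of objective value at least $3/2$. Then $D$ is a polyhedron, $\mathrm{xc}(D)\le\nu+m+1$, and $D\cap L=\frac12L$.

If some $l\in D$ had $\theta(l)>1$, then $l/\theta(l)$ would lie in $D\cap L$, because $D$ is convex and contains 0. This is impossible, since $\theta(l/\theta(l))=1>\frac12$. Thus $D=\frac12L$, and Theorem 2.10 gives

$$\nu\ge(\delta n/k^3)^k-m-1.$$

The network $\hat N$ has $n+2$ nodes and $m+4$ edges, and $m\le n^2$. So the claim holds with $\delta'=\delta/2$ for large $n$. □

## 3 Disjoint Paths Problem

We now apply the construction to the problem for which the dynamic program of [4] was designed.

> *Instance:* An acyclic directed graph and terminal pairs $(s_0,t_0),\dots,(s_k,t_k)$.
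>
> *Question:* Are there node-disjoint paths $P_0,\dots,P_k$ such that $P_i$ leads from $s_i$ to $t_i$?

Let $\Lambda$ be the convex hull of the vectors $\chi^{P_0}+\dots+\chi^{P_k}$ of all solutions. The state graph in the proof of Theorem 2.2 gives $\mathrm{xc}(\Lambda)=O((k+1)mn^k)$. For fixed $k\ge57$, no formulation improves on this by more than a factor $O(m)$ in the worst case.

**Theorem 3.1** *For every $\varepsilon>0$ there is $\delta>0$ such that, for every $k\ge57$, there are arbitrarily large acyclic graphs with $k+1$ terminal pairs, $m\le n^{1+\varepsilon}$ and $\mathrm{xc}(\Lambda)\ge(\delta n/k^3)^k$.*

*Proof:* Delete $(s,s_0)$ and the backward edges from the network of Program I. Any solution, together with the deleted edges, is an elementary $s$-$t$ path. If it contains all marked edges, it is an accepted run by Lemma 2.5. Conversely, every accepted run of Program I yields the identity, so it gives a solution.

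Hence the face of $\Lambda$ on which all remaining marked edges have value 1 is $F$ with $k+1$ constant coordinates removed. The bound on $\mathrm{xc}(F)$ in the proof of Theorem 2.10 completes the proof. □

## 4 Conclusion

The concave formulation of Shi and Yamamoto is valid for u-flows in every network, but its compact description depends on acyclicity. With a fixed number $k\ge57$ of backward edges, both its domain and its objective need $\Omega(n^k)$ inequalities in the worst case, and $O(mn^k)$ are enough. In particular, neither has a description of size $f(k)\,n^{O(1)}$ for any function $f$.

These bounds concern the size of linear programs. They are not bounds on the time needed to find the number $\gamma^*$, which equals 1 in our examples. We have not closed the gap of a factor $m$ between the two bounds. The condition $k\ge57$ comes from the counter in Lemma 2.8, and we do not know whether the exponent $k$ is attained for every smaller $k$.
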